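# FOUR OR FIVE BLADES: A NYQUIST-TYPE THRESHOLD FOR UNIVERSAL FILTERING IN SAFT DOMAINS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Each Special Affine Fourier Transform (SAFT) has its own convolution and its own bandlimited signals. We ask how many all-pass SAFT filters must be cascaded to perform an arbitrary linear operation on such signals. The domains are prescribed, with real parameters and with consecutive chirp rates distinct. The transfer functions are arbitrary measurable phases. We call the cascade universal if, followed by low-pass filtering, it can realize exactly every operator of norm less than one between two given SAFT-bandlimited subspaces. We prove that three filters are never universal and that five always are. Four are universal if and only if an explicit time–bandwidth product is at most one. The threshold comes from Dirac combs: to perform a random unitary map, four filters must carry the signal on waveforms that are comb-like in two domains at once.

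*Index Terms*— All-pass filter, Dirac comb, repeated filtering, sampling, special affine Fourier transform.

## 1. INTRODUCTION

Shannon's theorem identifies a bandlimited signal with a sequence, and a linear operation on such signals with an infinite matrix. Bhandari and Eldar [1] use the SAFT version of this identification (see also [2]) to recover Dirac streams. Their front end is a single SAFT filter. Filters from different SAFT domains do not commute, so a cascade can do more. This raises two questions.

**Q. 1** Can a fixed number of lossless SAFT filters apply an arbitrary matrix to the samples before they are taken?

**Q. 2** If so, what is the least number, and does it depend on the sampling rate?

Ozaktas [3] reduced repeated fractional Fourier filtering to alternating time and frequency masks. Erden and Ozaktas [4] used such cascades to synthesize linear systems. Morizur et al. [5] showed that phase masks and Fourier transforms give general unitary mode conversion when the number of masks is unrestricted. With the $N$-point discrete Fourier transform, $6N+1$ phase masks suffice for even $N$ [6]. Shorter constructions exist, but parameter counting requires at least $N+1$ [7]. A single surface with many pixels can realize a finite matrix, at the price of attenuation [8]. Closest in spirit is the theorem of Nehoran, Slote and Yuen [9] that three diagonal phase queries approximate any finite unitary. It uses ancillas and fixed circuits designed for the given dimension.

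In this paper the signal space is infinite dimensional, the transforms are prescribed, and the realization is exact. For operators of norm less than one, and with no limit on the resolution of the filters, we answer both questions completely (Table 1).

**Table 1: Universality of all-pass cascades, with $\kappa$ as in (1)**

| Number of filters | Universal? |
|---|---|
| at most 3 | never |
| 4 | if and only if $\kappa\le1$ |
| at least 5 | always |

Our construction borrows three ideas: coordinate transformations by phase masks [10], commuting modular variables [11], and the passage from random signs to rotation-invariant Gaussians, as in Kwapień's theorem [12]. The converse uses concentration of measure [13], Maurey's empirical method [14] and Ingham's inequality [15].

## 2. CASCADES OF SAFT FILTERS

Write $e(t)=e^{2\pi\jmath t}$ and $Ff(\omega)=\widehat f(\omega)=\int f(t)e(-t\omega)\,dt$. We denote multiplication by $m$ by $m(X)$, and put $m(P)=F^{-1}m(X)F$.

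### 2.1. Filters and Bandlimited Subspaces

An SAFT with real parameters and $b\ne0$ has *chirp rate* $\rho=a/b$. Let $\mathscr T_\rho f=F(e^{\jmath\rho t^2/2}f)$. The SAFT convolution [1, Eq. (7)] defines the filters $\mathscr T_\rho^{-1}m(X)\mathscr T_\rho$. Such a filter is *all-pass* if its *mask* $m$ is measurable and $|m|=1$. The SAFT-bandlimited subspace with sampling period $\Delta$ [1, Eq. (8)] is mapped by $\mathscr T_\rho$ onto $L^2$ of an interval of length $1/\Delta$.

Fix chirp rates $\rho_0,\dots,\rho_{k+1}$ with $\rho_i\neq\rho_{i+1}$. Let $\mathcal B$ and $\mathcal B'$ be bandlimited subspaces with chirp rates $\rho_0,\rho_{k+1}$ and sampling periods $\Delta,\Delta'$.

**Definition 1 (Universality)** *An operator $T:\mathcal B\to\mathcal B'$ is realizable if $T=\mathscr P_{\mathcal B'}H_k\cdots H_1|_{\mathcal B}$, where $H_i$ is an all-pass filter of chirp rate $\rho_i$ and $\mathscr P_{\mathcal B'}$ is the orthogonal projection. The cascade is universal if every $T$ with $\|T\|<1$ is realizable.*

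**Theorem 1 (Threshold for Universal Filtering)** *The cascade is universal if and only if $k\ge5$, or $k=4$ and*

$$\boxed{\ \kappa=\frac{2\pi}{\Delta\Delta'}\,\frac{|\rho_1-\rho_2|\,|\rho_3-\rho_4|}{|\rho_0-\rho_1|\,|\rho_2-\rho_3|\,|\rho_4-\rho_5|}\le1.\ }\tag{1}$$

*In all other cases, some finite-rank operator of norm less than one is not even a weak limit of realizable operators.*

### 2.2. Normal Form

We argue as in [3]. With $\delta_i=(\rho_{i+1}-\rho_i)/2\pi$, the kernel of $\mathscr T_{\rho_{i+1}}\mathscr T_{\rho_i}^{-1}$ is a constant multiple of $e(-(\xi'-\xi)^2/2\delta_i)$. Rescale the $i$-th variable by $\lambda_i$, where $\lambda_i\lambda_{i+1}\delta_i=\pm1$. Each kernel becomes a Fourier kernel between two chirps. Chirps and modulations can be absorbed into the masks or into fixed unitary identifications of $\mathcal B,\mathcal B'$. The realizable operators thus become

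$$1_{[0,B]}F^{\pm1}m_kF^{\pm1}\cdots m_1F^{\pm1}:L^2[0,A]\to L^2[0,B],\tag{2}$$

with $A=|\lambda_0|/\Delta$ and $B=|\lambda_{k+1}|/\Delta'$. The signs and $\lambda_0$ are at our disposal.

For $k=4$ we have $AB=\kappa$, and we take $A=B=\sqrt\kappa$. Then (2) reads

$$[m]=V'^*C(m)V,\qquad C(m)=m_4(P)m_3(X)m_2(P)m_1(X),$$

where $V=F^{-1}|_{L^2[0,A]}$ and $V'$ is the inclusion of $L^2[0,A]$ in $L^2(\mathbb R)$.

If $m_1(t)=e(\lambda t^2/2)$ with $\lambda>0$, then $Fm_1F^{-1}$ is again a scaled Fourier transform between chirps. This choice turns (2) into the same expression with $k-1$ masks and with $A/\lambda$ in place of $A$. Hence universality for $k\ge5$ follows from the case $k=4$, $\kappa\le1$.

## 3. SYNTHESIS WITH FOUR FILTERS

Let $\kappa\le1$. Extending $T$ by zero, we may assume $A=1$.

### 3.1. Short Pulses on a Lattice

**Lemma 1** *Let $I\subset\mathbb Z$ be finite, $U$ a unitary on $\ell^2(I)$, and $\varepsilon>0$. Put $\varphi_n=w^{-1/2}1_{t+n+[0,w)}$ and $\psi_n=F^{-1}\varphi_n$. For all sufficiently small $w$ and all $t$, there are unimodular masks with*
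$$\sum_{n\in I}\Big\|C(m)\varphi_n-\sum_{l\in I}U_{ln}\psi_l\Big\|^2<\varepsilon.$$

*Proof.* Conjugation by a time–frequency shift, with phases absorbed into $m_1$ and $m_4$, reduces the claim to $t=0$. On the $n$-th pulse put $m_1(x)=\overline{m_4(x)}=\mu_n((x-n)/w)$, where $|\mu_n|=1_{[0,1)}$. Define
$$H(\xi,\theta)=\big(\widehat\mu_n(\xi)e(-n\theta)\big)_{n\in I},\qquad H'(\xi,\theta)=U^\top H(-\xi,-\theta)$$
on $\mathbb R\times[0,1)$, and write $H_w(x)=\sqrt w\,H(wx,x\bmod1)$. We must make $\|m_3F^{-1}m_2H_w-H'_w\|$ small.

*Matching directions.* Let $\nu_H$ be the image of $|H|^2d\xi\,d\theta$ in projective space under $H$. Give each $\mu_n$ independent uniform phases $\epsilon_{nl}$ on $Q$ equal subintervals. Then
$$\widehat\mu_n(Q\xi)=Q^{-1/2}e(-\xi/2)\operatorname{sinc}(\xi)Z_n(\xi),\qquad Z_n(\xi)=Q^{-1/2}\sum_{l<Q}\epsilon_{nl}e(-l\xi).$$
Since $\sum_l\operatorname{sinc}^2(\xi+l)=1$, we may compute $\nu_H$ from $(Z_n(\xi)e(-n\theta))_n$ on $[0,1)^2$.

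For distinct $\xi,\xi'\in[0,1)$, the vectors $Z(\xi),Z(\xi')$ converge jointly to independent standard complex Gaussians, with bounded moments. Taking means and variances shows that $\nu_H$ converges weakly, in probability, to the unitarily invariant measure of mass $|I|$. So does $\nu_{H'}$. Fix a choice for which their quadratic Wasserstein distance is small.

*Moving a box.* Let $R=J\times\Theta$ and $R'=J'\times\Theta'$ be rectangles, with $L^2$-normalized indicators $\mathbf r,\mathbf r'$. We construct $G$ with $|G|=\mathbf r'_w$ and $\||\widehat G|-\mathbf r_w\|\to0$ as $w\to0$.

If $q(x)=q_0(x)e((cx^2/2+c'x)/w)$ with $q_0\in L^2$ and $c\neq0$, the Fresnel formula gives
$$w^{-1/2}|\widehat q(\theta/w)|\longrightarrow|c|^{-1/2}|q_0((\theta-c')/c)|\quad\text{in }L^2.$$
In this way, chirp the normalized indicator of $J'$ to obtain $q$ with asymptotically flat spectrum on $\Theta/w$. Chirp that of $\Theta'$ to obtain $p$ with asymptotically flat spectrum on $J/w$. By averaging over modulations of $p$ with frequency in $[0,1)$, we can make the latter approximation hold in $\ell^2(\mathbb Z)$.

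Set $G(x)=\sqrt w\,q(wx)p(x\bmod1)$, so that
$$\widehat G(\omega)=\sum_l\widehat p(l)\,w^{-1/2}\widehat q((\omega-l)/w).$$
Truncating $\widehat q$ to $\Theta/w$ changes $G$ by $o(1)$, because $p$ is uniformly bounded. The terms then have disjoint supports, and the claim follows. Taking for $m_2$ and $\overline{m_3}$ the phases of $\widehat G$ and $G$, we get $m_3F^{-1}m_2\mathbf r_w=\mathbf r'_w+o(1)$. Finitely many disjoint boxes can be moved to disjoint boxes at once, each with any constant phase.

Finally, approximate $H$ and $H'$ by step functions, treating $\widehat\mu_n$ in $L^2$ and $e(-n\theta)$ uniformly. Subdivide their boxes according to an optimal coupling of the two direction measures, and move corresponding boxes onto each other. The limiting error is controlled by the Wasserstein distance and the step approximation. ∎

### 3.2. Sharing the Filters Among Tasks

By Shannon's theorem, $J_tg=((F^{-1}g)(t+n))_n$ and $J'_tg=(\widehat g(t+n))_n$ are unitaries from $L^2[0,1]$ to $\ell^2(\mathbb Z)$. They are Lipschitz in $t$ in operator norm.

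A *task* consists of an interval $S\subset[0,1)$, a finite set $I\subset\mathbb Z$, and a uniformly continuous family of contractions $T_t$ on $\ell^2(I)$. Its *footprint* is $S+I$, and its *value* is $\int_SJ_t'^*T_tJ_t\,dt$. A *partial design* is a quadruple $m$ in which each $|m_i|$ is the indicator of a bounded set.

**Lemma 2** *Let $m$ be a partial design. The following hold up to an arbitrarily small error in operator norm.*

*(a) Any one mask can be extended to a given further bounded set without changing $[m]$.*

*(b) If $m_1$ and $m_4$ vanish on the footprint of a task, then $m$ has an extension that adds the value of the task to $[m]$. It extends $m_1$ and $m_4$ to precisely that footprint.*

*Proof.* For bounded $E$, the operators $1_E(X)V$ and $1_E(P)V'$ are compact. So weak convergence of $C(m)$, with the supports of $m_1,m_4$ fixed, gives norm convergence of $[m]$. For (a), extend by $e(Mx)$ and let $M\to\infty$.

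Next let $m'$ be a partial design with $m_1m_1'=m_4m_4'=0$. Let $\tau$ and $\mathsf e$ denote translation and modulation by $M$, and define masks
$$n_1=\mathsf e\,m_1'(X),\quad n_2=\tau\mathsf e\,m_2'(P)\mathsf e^*,\quad n_3=\tau m_3'(X)\mathsf e^*\tau^*,\quad n_4=m_4'(P)\tau^*.$$
For large $M$, $m+n$ is a partial design extending $m$. For fixed $f,g$,
$$(m_2+n_2)(m_1+n_1)f=m_2m_1f+\tau\mathsf e\,m_2'm_1'f+o(1),$$
$$(m_3+n_3)^*(m_4+n_4)^*g=m_3^*m_4^*g+\tau\mathsf e\,m_3'^*m_4'^*g+o(1).$$
Since $\tau\mathsf e\to0$ weakly, $[m+n]\to[m]+[m']$. Thus designs can be added.

For (b), approximate $T_t$ by a step function. A square contraction is the mean of two unitaries, which we use on alternating short subintervals. So we may assume that $T_t=U$ is a constant unitary. Cut $S$ into intervals $[t,t+w)$. On the corresponding pulses,
$$Vg=\sqrt w\sum_{n\in I}(J_tg)_n\varphi_n+O(w^{3/2})\|g\|,$$
and similarly at the output. Lemma 1, with the masks truncated, gives a partial design for $wJ_t'^*UJ_t$ with error $o(w)$, uniformly in $t$. Add these designs. ∎

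### 3.3. Exact Synthesis

We first show that if $\|T\|\le|S|$, then $T$ is approximable in norm by a countable sum of values of tasks with disjoint footprints in $S+\mathbb Z$. Such sums converge weakly and unconditionally, by Cauchy–Schwarz.

Cut $S$ into intervals on which $J_t,J'_t$ are nearly constant. On each of them, $J_t'TJ_t^*/|S|$ is near a fixed contraction $T_0$. Partition $\mathbb Z$ into successive finite shells, growing so fast that $T_0$ is within $\varepsilon$ of a block tridiagonal operator. For each $l$ modulo $q$, group the shells by cutting after those whose index is congruent to $l$. The mean of the $q$ resulting block diagonal parts of $T_0$ is within $2\varepsilon+O(1/q)$ of $T_0$. Use their blocks as tasks on $q$ equal subintervals.

Now let $\|T\|<1$. Choose disjoint intervals $S_1,S_2,\dots,R_1,R_2,\dots$ of positive length in $[0,1)$, with $|S_1|\ge\|T\|$. In $S_i$, approximate the current remainder to within $|S_{i+1}|$. This gives a sequence of disjoint tasks whose values $T^{(1)},T^{(2)},\dots$ sum weakly to $T$.

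Starting from zero, we build successive extensions $m^{(i)}$ with
$$[m^{(i)}]=\sum_{l\le i}T^{(l)}+E_i,\qquad E_i\text{ compact},\quad\|E_i\|\le|R_{i+1}|.$$
Stage $i$ applies Lemma 2, with small enough errors, as follows.

1. Add the $i$-th task.
2. Add a task on $R_i$ given by a large finite section of $-J_t'E_{i-1}J_t^*/|R_i|$. By compactness, this cancels $E_{i-1}$ as accurately as desired.
3. Extend $m_2,m_3$ to cover $[-i,i]$. Do the same for $m_1,m_4$, omitting the footprints of later tasks and the sets $R_l+\mathbb Z$ with $l>i$.

The masks converge pointwise to unimodular functions, so the cascades converge strongly. Their limit realizes $T$. ∎

## 4. LIMITS OF SHORT CASCADES

### 4.1. Three Filters

Shorter cascades can be padded with identity filters, so let $k=3$. By rescaling (2), we consider $C=m_3(X)m_2(P)m_1(X)$ between the frequency bands $[0,A]$ and $[0,B]$, with $A,B\ge2$. Take a Schwartz function $\phi$ with spectrum in $[0,2]$ and orthonormal integer translates. For $0\le i,l<N$,
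$$C_{li}=\langle C\phi(\cdot-i),\phi(\cdot-Nl)\rangle=\int m_2(\omega)a_i(\omega)\overline{b_l(\omega)}\,e((Nl-i)\omega)\,d\omega,$$
where $a_i=F(\phi\,m_1(\cdot+i))$ and $b_l=F(\phi\,\overline{m_3}(\cdot+Nl))$ are uniformly bounded in the Sobolev space $H^1$.

The integers $Nl-i$ are distinct. If the vectors $a,b$ were constant on a unit interval $I$, Bessel's inequality would bound its contribution to $\sum|C_{li}|$ by $|a||b|$, whenever $|m_2|\le1$. In general, write each vector as its initial value plus the integral of its derivative, and absorb the resulting step functions into $m_2$. The contribution is then $O(\|a\|_{H^1(I)}\|b\|_{H^1(I)})$.

Summing gives $\sum|C_{li}|=O(N)$. For one half of the unitary Fourier matrix this sum is $N^{3/2}/2$, which excludes that matrix for large $N$. ∎

### 4.2. Four Filters as Sliding Windows

Let $k=4$ and $A=\sqrt\kappa>1$. Suppose that every finite-rank operator of norm less than one is a weak limit of realizable operators. We let $N\to\infty$ and put
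$$\sigma=10^{-3},\qquad s=\lceil N^{1-\sigma}\rceil,\qquad K=\lceil\log N\rceil,\qquad L=KN.$$
The symbols $\lesssim$ and $\widetilde O$ hide powers of $\log N$ and constants depending on $A$.

Let $\mathcal H=L^2[0,A]$, with norm $|\cdot|$. Let $\Pi$ project onto $\mathcal H_N=\operatorname{span}\{e(l\nu/A):|l|\le AN\}$. In Section 4.4 we choose a unitary $U$ of $\mathcal H_N$, extended by zero, independently of any masks. Our assumption gives masks with $\|C(m)V\Pi-V'\overline U\|_{\rm HS}=o(\sqrt N)$.

The basis of $\mathcal H_N$ is mapped by $F^{\pm1}$ to sinc functions centered in $[-N,N]$. Expanding the squared Hilbert–Schmidt norms gives
$$\|V\Pi-1_{[-N,N]}(X)V\|_{\rm HS}^2+\|V'\Pi-1_{[-N,N]}(P)V'\|_{\rm HS}^2=O(\log N).$$
Set $\alpha=F(m_11_{[-N,N]})/\sqrt{2AN}$ and $\alpha'=F^{-1}(\overline{m_4}1_{[-N,N]})/\sqrt{2AN}$. Their *sliding windows* are the $\mathcal H$-valued functions
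$$h(\omega)=\alpha(\omega-\cdot)|_{[0,A]},\qquad h'(x)=\alpha'(x-\cdot)|_{[0,A]}.$$
Put $\beta=m_2$ and $\gamma=\overline{m_3}$. Cutting the cascade in the middle and passing to integral kernels, we obtain $u,v\in L^2(\mathbb R;\mathcal H)$ with
$$\widehat u=\beta h,\qquad v=\gamma h',\qquad\|u\|=\|v\|=1,\qquad\|Uu-v\|=o(1).\tag{3}$$
It follows that $\|u-U^*v\|=o(1)$, so the two sides play symmetric roles.

*Localization.* Fix a smooth real $\chi$ supported in $[-1,1]$ with $\|\chi\|_2=1$. For a *cell* $c=(x_0,\omega_0)$, put $dc=dx_0\,d\omega_0/L^2$ and
$$\chi_c(x)=\chi\Big(\frac{x-x_0}L\Big),\qquad\chi^c(\omega)=\chi\Big(\frac{\omega-\omega_0}L\Big).$$
Define
$$\beta_c=\chi^c\,(\widehat{\chi_c}*\beta),\quad\gamma_c=\chi_c\,(F^{-1}\chi^c*\gamma),\quad\widehat u_c=\beta_ch,\quad v_c=\gamma_ch'.$$
Since $|\beta|=1$, Plancherel's theorem in $x_0$ gives, for every $\omega$,
$$\int|\beta_c(\omega)|^2\frac{dx_0}L=\chi^c(\omega)^2,\qquad\int|\beta_c(\omega)|^2dc=1.\tag{4}$$

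Write $f_c\approx g_c$ if $\int\|f_c-g_c\|^2dc=o(1)$. The same computation and Bernstein's inequality give
$$\int\|u_c-\chi^c(P)\chi_c(X)u\|^2dc=\int L|\widehat\chi(L\tau)|^2\|h(\cdot-\tau)-h\|^2d\tau=O(K^{-2}).$$
Likewise $v_c\approx\chi_c(X)\chi^c(P)v$. By Moyal's identity, exchanging the two cutoffs has mean-square cost $L^{-2}\|[\chi(P/L),\chi(X/L)]\|_{\rm HS}^2=o(1)$. Therefore
$$Uu_c\approx v_c,\qquad u_c\approx U^*v_c,\qquad\int\|u_c\|^2dc=1.\tag{5}$$

### 4.3. Sparse, Narrow and Broad Parts

From now on $m,n$ are integers. Call the frequency intervals $I_m=[m,m+1)$ *rows* and the time intervals $I_n$ *columns*. A cell involves $O(L)$ of each, namely those meeting $\omega_0+[-L,L]$ or $x_0+[-L,L]$.

Group the rows into blocks of $K$. Choose the offset so that the first $\lceil A\rceil$ rows of the blocks, called *edge rows*, carry $O(1/K)$ of the energy of $h$. On each block, expand $\alpha$ in the basis $K^{-1/2}e(l\omega/K)$, and discard the terms with $|l|>KL$. Integration by parts bounds the discarded energy by
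$$O\Big(L^{-1}\sum_{\rm blocks}\max|\alpha|^2+L^{-2}\|d\alpha/d\omega\|^2\Big)=O(1/K).$$

Let $\alpha^{\rm sp}$ consist of the $s$ largest remaining terms in each block, and $\alpha^{\rm fl}$ of the others. Let $h^{\rm sp},h^{\rm fl}$ be their sliding windows, set to zero on edge rows. Orthogonality gives
$$\|h-h^{\rm sp}-h^{\rm fl}\|=o(1),\qquad\|h^{\rm sp}\|^2\le A\|\alpha^{\rm sp}\|^2=\langle h^{\rm sp},h\rangle+o(1).\tag{6}$$

Let $w_m$ be $K$ times the energy of $\alpha$ on the block containing $I_m$. Then $\sum w_m\lesssim1$. The squared coefficients of $\alpha^{\rm fl}$ there are at most $w_m/(Ks)$, so
$$|h^{\rm sp}|^2,\ |h^{\rm fl}|^2\le w_m\ \text{ on }I_m,\qquad\Big\|\int_{I_m}h^{\rm fl}(h^{\rm fl})^*\Big\|\le w_m/s.\tag{7}$$
Put $W_{cm}=w_m\int_{I_m}|\beta_c|^2$, so that $\int W_{cm}\,dc=w_m$.

Let $\Omega_c$ consist of the points of each row $I_m$ at which $|\beta_c|^2>N^{1-10\sigma}\int_{I_m}|\beta_c|^2$. Then
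$$|\Omega_c\cap I_m|\le N^{10\sigma-1},\qquad|\Omega_c|\lesssim N^{10\sigma}.\tag{8}$$
The *sparse*, *narrow* and *broad* parts of $u_c$ have Fourier transforms
$$\beta_ch^{\rm sp},\qquad1_{\Omega_c}\beta_ch^{\rm fl},\qquad(1-1_{\Omega_c})\beta_ch^{\rm fl}.$$
Decompose $v_c$ in the same way, with weights $W'_{cn}$.

Fix one part $u_c^\bullet$ and one part $v_c^\circ$. For $\omega=m+\tau$ and $x=n+\xi$, we have $e(x\omega)=e(n\tau)e(m\xi)e(\xi\tau)$. Expand $e(\xi\tau)$ in its power series. To bound $\int|\langle Uu_c^\bullet,v_c^\circ\rangle|\,dc$, it then suffices to bound
$$\int\sum_{m,n}|\langle Uz_{cmn},z'_{cmn}\rangle|\,dc\tag{9}$$
uniformly in the integer $d\ge0$. Here the sum runs over the rows and columns of $c$, and
$$z_{cmn}=\Pi\int_0^1\tau^d\,\widehat u_c^\bullet(m+\tau)e(n\tau)\,d\tau,\qquad z'_{cmn}=\Pi\int_0^1\xi^d\,v_c^\circ(n+\xi)e(-m\xi)\,d\xi.$$

Bessel's inequality gives $\sum_n|z_{cmn}|^2\le W_{cm}$ for all three parts. Together with (4), (7) and Cauchy–Schwarz, it also gives
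$$\begin{aligned}
\text{broad:}\quad&|z_{cmn}|^2\le W_{cm}/s,\qquad\Big\|\sum_nz_{cmn}z_{cmn}^*\Big\|\le N^{-9\sigma}W_{cm};\\
\text{narrow:}\quad&\Big\|\int\sum_nz_{cmn}z_{cmn}^*\frac{dx_0}L\Big\|\lesssim w_m/s.
\end{aligned}\tag{10}$$
The symmetric bounds hold for $z'$.

### 4.4. Choice of the Unitary

A *page* is a finite set of unit vectors in $\mathcal H_N$. We list $\exp\widetilde O(N)$ pages, independently of the masks, so that each $z_{cmn}$ is within
$$O\big(N^{-1/10}\sqrt{W_{cm}/L}\big)\tag{11}$$
of a multiple of a vector on a designated page. All nets and roundings below have mesh $N^{-10}$.

- **Sparse.** One page suffices: a net in the unit spheres of all spans of $s$ vectors $\Pi e(-l\,\cdot/K)$, $|l|\le KL$. Its size is $\exp\widetilde O(s)$.

- **Narrow.** The page depends only on $m$, through the rounded coefficients of $\alpha^{\rm fl}/\sqrt{w_m}$. It contains the normalized nonzero sums of $q=\lceil N^{1/4}\rceil$ projected sliding windows of this rounded function, with positions and phases on grids. Its size is $\exp\widetilde O(N^{1/4})$. Sampling the integral defining $z_{cmn}$ at $q$ independent points [14] gives mean-square error at most $w_m\|\beta_c\|^2_{L^1(\Omega_c\cap I_m)}/q\le N^{10\sigma-1}W_{cm}/q$. This proves (11). The page also approximates every $\Pi h^{\rm fl}(\omega)$, $\omega\in I_m$, to within $\sqrt{w_m}/N$.

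- **Broad.** The page depends only on $(c,m)$ and contains $O(L)$ vectors, one for each $n$. Up to a scalar, these are determined by the coefficients of $\alpha^{\rm fl}$ and by $\widetilde O(N)$ Fourier coefficients of $\tau^d(1-1_{\Omega_c})\beta_c$ on $I_m$, at the frequencies $n+l/K$. Normalize the two lists by $\sqrt{w_m}$ and $\|\beta_c\|_{L^2(I_m)}$, and round them.

Include the corresponding pages for $z'$.

For $0<t<A$, define the truncated shift $Y_tg(\nu)=g(\nu+t)1_{[0,A-t]}(\nu)$. Let $\mathcal Y$ consist of all $Y_t$, $Y_tY_t^*$ and $Y_t^*Y_t$. For $Y\in\mathcal Y$, put
$$Y^0=Y-\frac{\operatorname{tr}(\Pi Y)}{\dim\mathcal H_N}\,\mathrm{Id}.$$

**Lemma 3** *There is a unitary $U$ of $\mathcal H_N$ such that both $U$ and $U^*$ have the following properties, for both $\eta=N^{-\sigma/4}$ and $\eta=N^{-1/10}$.*

*For any $r\le N^{1/10}$ listed pages, each of size at most $\exp(\eta^3N)$, there is a subspace $Z$ with $\dim Z\lesssim r\eta^{-2}$ such that*
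$$|\langle Up^\perp,q\rangle|\lesssim\eta,\qquad|\langle Y^0Up^\perp,Uq\rangle|\lesssim\eta\tag{12}$$
*for all $p,q$ on these pages and all $Y\in\mathcal Y$. Here $p^\perp=p-\mathscr P_Zp$.*

*Moreover, $|\langle Up,q\rangle|\le N^{-\sigma/4}$ for all $p,q$ on the sparse page.*

*Proof.* Take $U$ Haar distributed. We use the following fact [13, Ch. 5]: a real function on the $D$-dimensional unitary group that is 1-Lipschitz for the Hilbert–Schmidt metric deviates from its mean by more than $\eta$ with probability $O(e^{-c_0D\eta^2})$, where $c_0>0$ is absolute. The last assertion follows by a union bound.

The compressions $\Pi Y\Pi$ are $N^{O(1)}$-Lipschitz in $t$, so $N^{O(1)}$ values of $t$ suffice. For a sequence $(p_i,q_i,Y^{(i)})$ drawn from the given pages, let $Z_i$ be the span of its first $i$ pairs. Call the sequence *exceptional* if at every step one of the quantities in (12), formed with $Z_{i-1}$, exceeds $\eta$.

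Condition on $U|_{Z_{i-1}}$, which determines the earlier steps. The restriction to the orthogonal complement is again Haar distributed. Both inner products are $O(1)$-Lipschitz, with conditional means $O(i/N)$. So a fixed sequence of length $\ell=o(\eta N)$ is exceptional with probability at most $e^{-c_1\ell\eta^2N}$.

The number of choices of pages and sequences is at most $\exp(r\widetilde O(N)+O(\ell\eta^3N))$. Hence, with probability tending to one and for all $r$ at once, no sequence of a suitable length $\ell=\widetilde O(r\eta^{-2})$ is exceptional. Take for $Z$ the span of a maximal exceptional sequence. The same argument applies to $U^*$. ∎

### 4.5. Only the Narrow Parts Survive

**Lemma 4** *Unless both parts are narrow, (9) is $o(1)$. Consequently $u_c\approx u_c^{\rm nar}$ and $v_c\approx v_c^{\rm nar}$.*

*Proof.* Use $\eta=N^{-\sigma/4}$. If $Z$ is associated with a set of pages containing those of $z$ and $z'$, then (11) and (12) give
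$$|\langle U(z-\mathscr P_Zz),z'\rangle|\lesssim\eta\Big(|z|+\sqrt{W_{cm}/L}\Big)\Big(|z'|+\sqrt{W'_{cn}/L}\Big).\tag{13}$$
The right side, summed and integrated as in (9), is $\lesssim\eta$. By symmetry, three cases cover all the pairs in question.

*Sparse against sparse.* Here (13) holds with $Z=0$.

*Narrow or broad against sparse.* Apply Lemma 3 to the page of $z$ and the sparse page. The subspace $Z$ depends only on $m$ in the narrow case, and only on $(c,m)$ in the broad case. Thus (10) gives $\int\sum|\mathscr P_Zz|^2dc\lesssim N^{\sigma/2-9\sigma}$. Apply Cauchy–Schwarz.

*Narrow or broad against broad.* We index the terms by pairs $(i,j)$.

- If $z$ is broad, fix $c$, and put $i=m$, $j=n$ and $W_i=W_{cm}$.
- If $z$ is narrow, fix only $\omega_0$, and put $i=m$, $j=(x_0,n)$ and $W_i=w_m$. Summation over $j$ then includes $\int dx_0/L$.

In either case put $W'_j=W'_{cn}$ and $M=\sum W_i+\sum W_j'$. The integral of $M$ over the fixed variables is $\lesssim1$. There are $\ell=O(L)$ indices $i$. The page of $z_{ij}$ depends only on $i$, and that of $z'_{ij}$ only on $j$. By (10),
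$$\Big\|\sum_jz_{ij}z_{ij}^*\Big\|\lesssim N^{-9\sigma}W_i,\qquad\Big\|\sum_iz'_{ij}z_{ij}'^*\Big\|\le N^{-9\sigma}W_j',\qquad|z'_{ij}|^2\le W_j'/s.$$
Also $\sum|z_{ij}|^2\lesssim M$. Terms with $|z_{ij}|>N^\sigma|z_{ij}'|$ therefore contribute $\lesssim N^{-\sigma}M$, and we delete them.

Draw $i$ uniformly, and draw $j$ with density $\pi_j$ proportional to $W_j'$. Set
$$G_{ij}=\ell\pi_j^{-1}\epsilon_{ij}z_{ij}z_{ij}'^*.$$
Here $\epsilon_{ij}=0$ for deleted terms, and otherwise $\epsilon_{ij}$ is a phase making $\operatorname{tr}(UG_{ij})\ge0$. The sum to be estimated is $\mathbb E\operatorname{tr}(UG_{ij})$.

The inequality $\|\sum p_lq_l^*\|_{\rm HS}^2\le\|\sum p_lp_l^*\|\sum|q_l|^2$ and the bounds above yield
$$\|G_{ij}\|_{\rm HS}\lesssim N^{2\sigma}M,\qquad\mathbb E_i\|\mathbb E_jG_{ij}\|_{\rm HS}^2+\mathbb E_j\|\mathbb E_iG_{ij}\|_{\rm HS}^2\lesssim N^{-8\sigma}M^2.$$
Draw $r=\lceil N^{6\sigma}\rceil$ independent indices of each kind, and let $\bar G$ be the mean of the $r^2$ resulting matrices. Expanding the square gives
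$$\mathbb E\|\bar G\|^2_{\rm HS}\lesssim(r^{-2}N^{4\sigma}+N^{-8\sigma})M^2\lesssim N^{-8\sigma}M^2.$$
These $r^2$ terms involve only $2r$ pages, so Lemma 3 supplies $Z$ with $\dim Z\lesssim N^{6.5\sigma}$. By (13),
$$\mathbb E\operatorname{tr}(U\bar G)\lesssim\mathbb E\big[\sqrt{\dim Z}\,\|\bar G\|_{\rm HS}\big]+\eta M\lesssim N^{-\sigma/4}M.$$
This proves the first assertion.

By (4) and (5),
$$\langle h^{\rm sp},h\rangle=\int\langle Uu_c^{\rm sp},v_c\rangle\,dc+o(1)=o(1).$$
So (6) removes the sparse part. The narrow and broad parts are orthogonal, whence
$$\int\|u_c^{\rm br}\|^2dc=\int\langle Uu_c^{\rm br},v_c\rangle\,dc+o(1)=o(1).$$
The same argument applies to $v_c$. ∎

### 4.6. Separation in Both Domains

Put $y_c=Uu_c^{\rm nar}$ and
$$D_c=\sup_{x,x',\,Y\in\mathcal Y}|\langle Y^0y_c(x),y_c(x')\rangle|.$$
Apply Lemma 3 with $\eta=N^{-1/10}$ to the narrow pages of two rows $m,m'$. For $\omega\in I_m$ and $\omega'\in I_{m'}$, it gives
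$$|\langle Y^0Uh^{\rm fl}(\omega),Uh^{\rm fl}(\omega')\rangle|\lesssim g_{mm'}(\omega)\sqrt{w_{m'}},\qquad g_{mm'}=\eta\sqrt{w_m}+|\mathscr P_Zh^{\rm fl}|.$$
The function $g_{mm'}$ does not depend on $c$, and $\int_{I_m}g_{mm'}^2\lesssim\eta^2w_m$ by (7). Fourier inversion and (8) give
$$D_c\lesssim N^{10\sigma-1}\sum_{m,m'}\|\beta_cg_{mm'}\|_{L^2(I_m)}\sqrt{W_{cm'}}.$$
Only pairs with $|m-m'|=O(L)$ occur. By (4) and Cauchy–Schwarz, $\int D_c\,dc\lesssim N^{10\sigma}\eta=N^{-0.09}$. The same bound holds for the quantity $D_c'$ formed from the Fourier transform of $U^*v_c^{\rm nar}$.

By averaging, there is a cell in which, after normalizing $\|u_c\|=1$, all errors in (5) and Lemma 4 are $o(1)$ and $D_c+D_c'\le N^{-0.05}$. The support of $v_c^{\rm nar}$ has measure $\lesssim N^{0.01}$. So all but $o(1)$ of the energy of $v_c$ lies in a set $\mathcal E$ on which, uniformly,
$$|v_c(x)|^2\ge N^{-0.02},\qquad|y_c(x)-v_c(x)|=o(|v_c(x)|).$$
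Thus any two unit vectors $p,q$ of the form $v_c(x)/|v_c(x)|$, $x\in\mathcal E$, satisfy
$$\langle Y^0q,p\rangle=o(1)\qquad(Y\in\mathcal Y).\tag{14}$$

Fix $\delta>0$. Suppose that $x,x+t\in\mathcal E$ with $\delta\le t\le A-\delta$, and let $p,q$ be their unit vectors. Sliding windows overlap:
$$Y_th'(x+t)=Y_tY_t^*h'(x).$$
Hence $|\langle Y_tq,p\rangle|=|Y_tq|\,|Y_t^*p|$. On $\mathcal H_N$, the normalized trace of $Y_t$ is $O(1/(\delta N))$, while those of $Y_tY_t^*$ and $Y_t^*Y_t$ equal $1-t/A$. By (14), the left side is $o(1)$ and the right side is $1-t/A+o(1)$. This is impossible.

So for large $N$, no two points of $\mathcal E$ have distance in $[\delta,A-\delta]$. By symmetry, $\widehat u_c$ is concentrated on a set $\mathcal F$ with the same property. By (5), so is $\widehat v_c$.

We now use $A>1$. Take $\delta<(A-1)/4$ and a maximal $\delta$-separated subset $\{x_i\}$ of $\mathcal E$. Its points are separated by at least $(A+1)/2>1$. Ingham's inequality [15] states that exponentials with frequency gap at least $g>1$ form a Riesz sequence on every unit interval, with bounds depending only on $g$. Biorthogonality gives uniformly bounded functions $\psi_i$ with $\psi_i(x_l)=\delta_{il}$ and spectrum in $[(A-1)/2,(A+1)/2]$.

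Fix a Schwartz function $\phi$ with $\phi(0)=1$ and spectrum in $|\omega|\le(A-1)/4$. Set
$$\psi(x)=\sum_i\psi_i(x)\phi(x-x_i).$$
Then $\psi(x_i)=1$, and $\psi$ and its derivative are bounded by a constant $C_A$ independent of $\delta$ and $N$. Concentration on $\mathcal E$ gives
$$|\langle\psi v_c,v_c\rangle|\ge1-C_A\delta-o(1).$$
On the other hand, the spectrum of $\psi$ is a compact subset of $(\delta,A-\delta)$, so $1_{\mathcal F}(P)\psi(X)1_{\mathcal F}(P)=0$. Concentration on $\mathcal F$ gives $\langle\psi v_c,v_c\rangle=o(1)$. Choosing also $\delta<1/(2C_A)$ yields a contradiction and completes the proof of Theorem 1. ∎

**Remark (Samples and Special Cases)** Up to known factors, the samples in [1] are coordinates in an orthonormal basis of $\mathcal B$. Take $\mathcal B'=\mathcal B$. Then five all-pass filters and a low-pass filter, placed before the sampler, can apply any matrix of norm less than one to the measurements of a Dirac stream. Realizing $(1-\varepsilon)U$ for a unitary $U$ gives $\|H_5\cdots H_1f-Uf\|^2=2\varepsilon\|f\|^2$ on $\mathcal B$, even without the final low-pass filter. When the chirp rates alternate between $\rho$ and $\rho'$, condition (1) becomes $\Delta\Delta'|\rho-\rho'|\ge2\pi$.

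## 5. CONCLUSION

For prescribed real SAFT domains with consecutive chirp rates distinct, we have determined which all-pass cascades realize every operator of norm less than one between bandlimited subspaces. Four filters suffice up to a critical time–bandwidth product, five are needed beyond it, and three never suffice. The construction gives no bound on the resolution or extent of the masks. Such bounds, and the exact realization of operators of norm one, are not addressed here.
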